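# One Seed Suffices: A Short Proof of the Greedy Guarantee for Incentivized Social Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentivized social advertising, a platform recruits paid seed users for several advertisers and earns a fee for each engagement they trigger. Aslay, Bonchi, Lakshmanan and Lu proved that a cost-sensitive greedy algorithm approximates the optimal revenue. Their factor depends on the size $R$ of a largest feasible allocation, the extreme singleton payments $\rho_{min}$ and $\rho_{max}$, and the curvature of the payment functions.

We prove their theorem in a few lines by looking only at the first seed the algorithm accepts. That seed alone earns a fraction $\rho_{min}/(R\,\rho_{max})$ of the optimum. This fraction is strictly larger than the original guarantee and does not involve curvature. We also show that it is tight.

## 1. Introduction

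A social platform that pays users to endorse ads must cover two expenses from each advertiser's budget: the incentives of the endorsers, and the engagements that follow. Only the second is revenue for the platform. A natural rule is therefore to prefer endorsers who bring the most revenue per unit of budget.

**The greedy guarantee.** Aslay et al. [1] formalized this problem and called the rule CS-Greedy. Their main theorem [1, Theorem 3] says that it earns at least a fraction

$$
\beta \;=\; 1-\frac{R\,\rho_{max}}{R\,\rho_{max}+(1-\kappa)\,\rho_{min}} \tag{1}
$$

of the optimum, where $\kappa$ is the largest total curvature of a payment function. Their proof follows the whole run of the algorithm. It partitions an optimal solution by the iteration in which each element is tested, charges each part to a greedy step, and uses curvature to bound the marginal payments from below.

**The first seed.** These steps can all be avoided. When the first seed is chosen, marginal payments are singleton payments, so they already lie between $\rho_{min}$ and $\rho_{max}$. The first seed can thus be compared directly with every element of the optimum. This is a standard device for the greedy algorithm that ignores costs; see Kuhnle [7, Proposition 1]. Our observation is that it also applies to the cost-sensitive rule, where it gives more than (1).

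**Contributions and roadmap.**

- After defining the model (Section 2), we prove a strengthening of (1) from first principles (Theorem 1 in Section 3.1). Nothing after Theorem 1 is needed for its proof.
- We show that the new bound is tight, and answer the question in [1] of whether (1) is tight (Section 3.1).
- The other approximation claims of [1] concern a cost-agnostic algorithm and sampling-based implementations. We show by small examples that they fail as stated, and prove what the first seed gives in their place (Sections 3.2 and 4).

Section 5 covers earlier work and Section 6 concludes.

## 2. Problem statement

**Propagation model.** We are given a directed graph $G=(V,E)$ with $n$ nodes, and $h$ advertisers. For ad $i$, each arc $(u,v)$ is independently *live* with probability $p^i_{u,v}$. The *spread* $\sigma_i(S)$ is the expected number of nodes reachable from $S\subseteq V$ along live arcs, counting $S$ itself. This is the live-arc form of the independent cascade model [6], with ad-specific probabilities.

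**Business model.** Advertiser $i$ has a price per engagement $cpe(i)>0$, a budget $B_i>0$, and an incentive $c_i(u)\ge0$ for each node $u$. The *revenue* and the *payment* of a seed set $S$ are

$$
\pi_i(S)=cpe(i)\,\sigma_i(S),\qquad \rho_i(S)=\pi_i(S)+\sum_{u\in S}c_i(u).
$$

In [1], the incentive $c_i(u)$ is a monotone function of $\sigma_i(\{u\})$. Our guarantees do not need this condition, but all our examples satisfy it.

**The revenue maximization problem.** Let $\mathcal E=V\times[h]$. A set of pairs $\mathcal X\subseteq\mathcal E$ defines seed sets $S_i=\{u:(u,i)\in\mathcal X\}$ and has revenue $\pi(\mathcal X)=\sum_i\pi_i(S_i)$. It is *feasible* if the $S_i$ are pairwise disjoint and $\rho_i(S_i)\le B_i$ for all $i$.

**Problem 1 (RM).** *Find a feasible set of maximum revenue.*

We fix an optimal set $\mathcal X^*$ and write $\mathrm{OPT}=\pi(\mathcal X^*)$. We assume that some nonempty set is feasible, since otherwise there is nothing to approximate.

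**Parameters.** For a pair $e=(u,i)$, write $\pi(e)=\pi_i(\{u\})$, $\rho(e)=\rho_i(\{u\})$ and $c(e)=c_i(u)$. A seed reaches itself, so $\rho(e)\ge\pi(e)>0$. Put

$$
\rho_{min}=\min_{e\in\mathcal E}\rho(e),\qquad \rho_{max}=\max_{e\in\mathcal E}\rho(e),\qquad q=\frac{\rho_{max}}{\rho_{min}}.
$$

The *upper rank* $R$ and the *lower rank* $r$ are the largest and smallest sizes of a maximal feasible set. With the notation $f(u\mid S)=f(S\cup\{u\})-f(S)$, the curvature in (1) is

$$
\kappa=1-\min_{(u,i)\in\mathcal E}\frac{\rho_i(u\mid V\setminus\{u\})}{\rho_i(\{u\})}.
$$

## 3. Approximation and tightness

For any choice of live arcs, the set reached from $S\cup T$ is the union of the sets reached from $S$ and from $T$. Taking expectations,

$$
\sigma_i(S)\le\sigma_i(S\cup T)\le\sigma_i(S)+\sigma_i(T).
$$

Hence $\pi$ and each $\rho_i$ are monotone and subadditive. In particular, subsets of feasible sets are feasible, and $0\le\kappa\le1$.

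### 3.1 Cost-sensitive greedy algorithm

CS-Greedy starts with empty seed sets. It repeatedly takes an untested pair $(u,i)$ of largest *rate*

$$
\frac{\pi_i(u\mid S_i)}{\rho_i(u\mid S_i)}.
$$

It accepts the pair if the solution stays feasible, and discards it otherwise. When all pairs have been tested, it returns the set $\mathcal X_g$ of accepted pairs. Ties, and rates of the form $0/0$, may be resolved arbitrarily.

**Theorem 1.** *On every instance of RM, every run of CS-Greedy satisfies*

$$
\pi(\mathcal X_g)\;\ge\;\frac{\rho_{min}}{R\,\rho_{max}}\,\mathrm{OPT}\;>\;\beta\cdot\mathrm{OPT}.
$$

*Proof.* Let $g$ be the first pair accepted. Until then the seed sets are empty, so each pair $e$ has rate $\pi(e)/\rho(e)$, and $e$ is discarded only if $\{e\}$ is infeasible. Every $e\in\mathcal X^*$ is feasible on its own, and is therefore still a candidate when $g$ is chosen. By subadditivity, the choice of $g$, and monotonicity,

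$$
\mathrm{OPT}\;\le\;\sum_{e\in\mathcal X^*}\pi(e)\;\le\;\frac{\pi(g)}{\rho(g)}\sum_{e\in\mathcal X^*}\rho(e)\;\le\;\frac{\pi(\mathcal X_g)}{\rho_{min}}\cdot R\,\rho_{max}.
$$

Finally, $\displaystyle\beta=\frac{1-\kappa}{Rq+1-\kappa}\le\frac1{Rq+1}<\frac1{Rq}$. ∎

**Discussion.** This completes the proof of [1, Theorem 3]. The new bound stays positive when $\kappa=1$, where (1) is zero. The argument applies to any monotone subadditive objective over any downward-closed family, with positive singleton costs.

It may seem wasteful to ignore all later seeds. The next result shows that no better bound in terms of $R$ and $q$ is available.

**Theorem 2.** *Fix an integer $R\ge2$ and reals $q\ge1$ and $\eta>0$. There is an instance with upper rank $R$ and $\rho_{max}/\rho_{min}=q$ on which every run of CS-Greedy earns at most $\left(\frac1{Rq}+\eta\right)\mathrm{OPT}$.*

*Proof.* Take a directed cycle on $R$ nodes and $R+1$ advertisers, with budgets too large to bind. The upper rank is then $R$. For $0<p<1$, put

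$$
s=1+p+\dots+p^{R-1}<R,\qquad \gamma=\frac{qs-(R-s)}{R}.
$$

As $p\to1$ we have $\gamma\to q$, so we may assume $\gamma>0$. Give a node of spread $x$ the incentive $\max\{0,x-s\}$.

- Advertiser 1 has arc probabilities $p$ and price $1$. Each node has spread $s$, incentive $0$ and payment $s$.
- Every other advertiser has arc probabilities $1$ and price $\gamma$. Each node has spread $R$, incentive $R-s>0$ and payment $\gamma R+R-s=qs$.

Thus $\rho_{max}/\rho_{min}=q$. A node $u\notin S_1$ is not reached by ad 1 when its only incoming arc is not live. Hence $\pi_1(u\mid S_1)\ge1-p>0$, and $(u,1)$ has rate $1$. All pairs of other advertisers have positive incentives, so their rates are below $1$.

The algorithm therefore gives every node to advertiser 1 and earns $R$. Giving one node to each of the other advertisers earns $\gamma R^2$. The ratio is at most $1/(R\gamma)$, which tends to $1/(Rq)$ as $p\to1$. ∎

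**Discussion.** Aslay et al. ask whether (1) is tight. By Theorem 1, it is never attained. However, it cannot be multiplied by any constant greater than $1$.

To see this, take one advertiser with price $1$. Let the graph consist of an isolated node and a directed cycle on $m\ge2$ nodes, with all probabilities $1$. For $\alpha>0$, use the incentives $c_1(u)=\alpha\,\sigma_1(\{u\})$ and the budget $(1+\alpha)m$. A cycle node exhausts the budget, so $R=1$. Also $q=m$ and $1-\kappa=\alpha/(1+\alpha)$.

All initial rates are equal, so the algorithm may accept the isolated node. It then earns $1$, while $\mathrm{OPT}=m$. This ratio is exactly $1/(Rq)$. It also equals $(1+1/\alpha+1/m)\,\beta$, and the factor in front of $\beta$ tends to $1$ as $\alpha,m\to\infty$.

### 3.2 Cost-agnostic greedy algorithm

CA-Greedy ranks pairs by $\pi_i(u\mid S_i)$ instead of by rate. Its first accepted pair $g$ satisfies $\pi(g)\ge\pi(e)$ for all $e\in\mathcal X^*$. It therefore earns at least $\mathrm{OPT}/R$, which is the bound in [7, Proposition 1].

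Theorem 2 of [1], by appeal to [2], asserts the larger factor

$$
\frac1{\kappa_\pi}\left[1-\left(1-\frac{\kappa_\pi}{R}\right)^{r}\right], \tag{2}
$$

where $\kappa_\pi$ is defined like $\kappa$, with $\pi_i$ in place of $\rho_i$.

**Observation 1.** *CA-Greedy does not always achieve the factor (2).*

*Proof.* Take two advertisers and nodes $a,b,x_1,\dots,x_5$. The following arcs have probability $1$, and all other probabilities are $0$:

- for ad 1, the arcs from $a$ to $x_1,\dots,x_5$ and from $b$ to $x_1,\dots,x_4$;
- for ad 2, the arcs from $a$ to $x_1,\dots,x_4$.

All prices are $1$, all incentives are $5$, and both budgets are $11$. Each advertiser can afford any one seed and no two, so $r=R=2$. Node $x_1$ adds no revenue once $a$ is a seed, so $\kappa_\pi=1$. Thus (2) equals $3/4$.

The algorithm first accepts $(a,1)$, earning $6$. Every pair that can still be added earns $1$, so its total is $7$. The feasible set $\{(b,1),(a,2)\}$ earns $10$, and $7/10<3/4$. ∎

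## 4. Scalable algorithms

The algorithm TI-CSRM of [1] applies the cost-sensitive rule to spreads estimated from random *reverse-reachable sets*. Such a set consists of the nodes that reach a uniformly random target along live arcs. The estimate of $\sigma_i(S)$ is $n$ times the fraction of sampled sets that meet $S$. To allow for estimation error, the algorithm tests estimated payments against reduced budgets $\tilde B_i<B_i$.

Let $\mathrm{OPT}_{i,k}$ be the largest spread of at most $k$ seeds for ad $i$. Theorems 4 and 5 of [1] assert that, with high probability, TI-CSRM earns at least

$$
\beta\cdot\mathrm{OPT}-\varepsilon\sum_{i}cpe(i)\,\mathrm{OPT}_{i,\tilde s_i}. \tag{3}
$$

Here $\varepsilon>0$ is an accuracy parameter, and $\tilde s_i\ge1$ is the algorithm's final estimate of the number of seeds for ad $i$.

**Reduced budgets.** This claim needs a further hypothesis. Take one advertiser and two nodes joined in both directions with probability $1$. Let the price be $1$, the incentives $1$ and the budget $3$. Then $\mathrm{OPT}=2$, $R=q=1$, $\kappa=2/3$ and $\beta=1/4$, so (3) equals $1/2-2\varepsilon$.

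All estimates are exact on this graph, and each seed has payment $3>\tilde B_1$. The algorithm selects nothing, which violates (3) for $\varepsilon<1/4$.

**Estimated rates.** When the reduced budgets exclude no single seed, the first seed again suffices. We take incentives to be positive here, since TI-CSRM divides by them.

**Theorem 3.** *Suppose that estimates $\tilde\pi(e)\ge0$ satisfy $|\tilde\pi(e)-\pi(e)|\le\delta$ for all $e\in\mathcal E$. Let $g$ maximize $\tilde\pi(e)/(\tilde\pi(e)+c(e))$ over $\mathcal E$. Then every set containing $g$ has revenue at least $\mathrm{OPT}/(Rq)-2\delta$.*

*Proof.* By subadditivity, some $e\in\mathcal X^*$ has $\pi(e)\ge\mathrm{OPT}/R$. By monotonicity, it suffices to show $\pi(g)\ge\pi(e)/q-2\delta$.

If $c(g)\le c(e)/q$, then $\rho(g)\ge\rho(e)/q$ gives

$$
\pi(g)=\rho(g)-c(g)\ge\frac{\rho(e)-c(e)}{q}=\frac{\pi(e)}q .
$$

Otherwise, the choice of $g$ gives $\tilde\pi(g)\ge\tilde\pi(e)\,c(g)/c(e)\ge\tilde\pi(e)/q$. Hence $\pi(g)\ge(\pi(e)-\delta)/q-\delta\ge\pi(e)/q-2\delta$. ∎

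**Discussion.** For a confidence parameter $\ell>0$, the initial sample of TI-CSRM for ad $i$ has size at least

$$
(8+2\varepsilon)\,n\cdot\frac{(\ell+1)\ln n+\ln2}{\varepsilon^2\,\mathrm{OPT}_{i,1}}.
$$

By Tang et al. [8, Lemma 3], such a sample estimates any fixed singleton spread to within $\frac\varepsilon2\mathrm{OPT}_{i,1}$, except with probability $n^{-\ell-1}$. A union bound over the $nh$ pairs shows that, with probability at least $1-hn^{-\ell}$, Theorem 3 applies with $2\delta=\varepsilon\max_i cpe(i)\,\mathrm{OPT}_{i,1}$.

If, in addition, every singleton passes the initial budget test, then the first pair accepted is a maximizer $g$ as in Theorem 3. In that case (3) holds, even with $1/(Rq)$ in place of $\beta$.

## 5. Related work

**Incentivized social advertising.** The model, the algorithms and the bound (1) are due to Aslay et al. [1], and theirs is the only earlier proof of (1) that we know. Han et al. [3] restate (1) and observe that it can be arbitrarily small. They design different algorithms whose guarantees do not depend on the network.

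**Submodular knapsack constraints.** With one advertiser, RM is a case of submodular maximization under a submodular knapsack constraint, studied by Iyer and Bilmes [5] and by Iyer [4]. Aslay et al. present their analysis as an extension of that work. Total curvature is due to Conforti and Cornuéjols [2].

**Independence systems.** The closest argument to ours is the first-step proof of the $1/R$ bound in Kuhnle [7, Proposition 1]. The proof of Theorem 1 is its cost-sensitive counterpart. Kuhnle also shows that greedy can perform arbitrarily badly on a general independence system with $r=R$. Observation 1 shows that the resulting failure of (2) already occurs within RM.

## 6. Conclusions

The approximation guarantee of CS-Greedy is secured by its first accepted seed. Comparing that seed with an optimal solution gives the tight factor $\rho_{min}/(R\,\rho_{max})$ in one chain of inequalities, and the theorem of Aslay et al. follows. Any stronger worst-case guarantee must use more about the instance than its upper rank and the ratio of its extreme singleton payments.
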